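# THE PRICE OF ESTIMATED PRESERVATION: MINIMAX FOLLOWER LOSS IN LEADER–FOLLOWER GAMES, UP TO POLYNOMIAL FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In leader–follower games with policy recommendation, the estimated preservation constraint requires the leader to recommend the follower's quantal response under an admissible estimate of her reward. The known protection guarantees have constants exponential in the follower's rationality $\eta$. We show that the constraint itself can force exponential harm, and we determine how much. Consider linear games with a myopic follower, known rationality $\eta\ge1$ and recommendation sensitivity $\tau$, and at most $K$ follower actions. Let admissible quantal responses differ by a factor of at most $D\le e^\eta$, and allow a total-variation tolerance $\alpha$ bounded away from one. With $\kappa=\eta\tau/(1+\eta\tau)$ and dimension $d\gtrsim\log^3D$, the minimax expected criterion gap over $T$ episodes of length $H$ is

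$$H\min\Big\{T,\ \sqrt{KT},\ D^{\kappa},\ D^{1-\kappa},\ (K/\alpha)^{\kappa},\ (D^{1-\kappa}/\alpha)^{\kappa}\Big\},$$

up to factors polynomial in $\eta,\tau,d,\log T$, whenever the minimum exceeds a constant. The lower bound holds for every estimator, in games where the players have identical rewards. Outside the constraint, recommending the normalized upper envelope of the plausible responses gives criterion gap $H\,\mathrm{poly}(\eta,\tau,d,\log T)$, for arbitrary commitments and any number of actions.

## 1 INTRODUCTION

A leader who recommends a policy changes the behavior from which she learns. Anonymous (2026) models this effect in episodic leader–follower games (LFGs). Left alone, the follower plays her quantal response (QR). Given a recommendation, she plays an executed response (ER), which is a normalized geometric mean of the QR and the recommendation. To protect her, a regulator imposes the *estimated preservation constraint*: the recommendation must be the QR of an estimated reward parameter. The estimator is left to the leader.

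For the algorithm PROM, that paper bounds the follower's cumulative criterion gap by $O(Hd^2\log^2T)$. The hidden constant contains $e^{2\eta+2(1-\kappa)\eta}$, so for a nearly rational follower the guarantee is vacuous for exponentially many episodes. This leaves two questions. *How far can the constant be reduced under the constraint? Can a different recommendation rule protect the follower better?*

**Challenges and contributions.** We answer both questions in the same linear model.

1. **A lower bound for every compliant leader.** We construct games in which a compliant recommendation hides the follower's preferred action and so prevents its own correction. With two follower actions, a criterion-gap bound polynomial in $d$ and $\log T$ needs a constant $e^{\eta\min\{\kappa,1-\kappa\}}/\mathrm{poly}(\eta)$ once this exponent is large. With exponentially many actions and fixed $\kappa$, the follower loses half her reward for exponentially many episodes, under any fixed tolerance below one.
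2. **Matching upper bounds.** Up to polynomial factors, we attain the criterion-gap lower bound as a function of the number of episodes, the number of actions, and the tolerance. At zero tolerance, PROM has the optimal exponent when $\kappa\le1/2$. When $\kappa>1/2$, a randomized estimator has a strictly smaller exponent than PROM.
3. **Protection without exponential factors.** We give a deterministic rule, computed from observed actions, whose guarantees are polynomial in $\eta$ and $\tau$ whatever commitments the leader chooses. Hidden rewards alone therefore do not force the exponential loss.

### 1.1 Related work

**Learning and player protection.** Our model and loss measures come from Anonymous (2026), whose negative result concerns a leader who exploits a relaxed constraint. Ours applies even to a leader who wants to help. Chen et al. (2023) study learning against a quantal follower. W. Zhang (2026) obtains the minimax leading term of the leader's regret, with an additive cost polynomial in rationality for finite state spaces and a fixed number of follower actions. These two works have no recommendation channel.

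**Proper and improper learning.** In logistic regression, proper learners pay an exponential factor for fast rates (Hazan et al., 2014), and mixtures remove it (Foster et al., 2018). Our lower bound is well specified and also covers mixtures. In KL-regularized bandits, greedy sampling has exponential constants (Xie et al., 2024; Wang et al., 2026), which optimism avoids (Zhao et al., 2025). There the learner selects actions directly, and the barrier for proper policies proved by Foster et al. (2025) is computational. Ours is statistical.

**Techniques.** Hiding an action among nearly orthogonal vectors is an idea used for logistic bandits by Dong et al. (2019). Our envelope is the normalized maximum-likelihood distribution of Shtarkov (1987), taken over a confidence set. Our randomized estimator tilts a posterior in the manner of Feel-Good Thompson sampling (T. Zhang, 2022). We also use standard likelihood martingales and determinant potentials (Foster et al., 2021; Abbasi-Yadkori et al., 2011).

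## 2 PRELIMINARIES AND PROBLEM FORMULATION

Throughout, $\eta\ge1$ and $\tau>0$ are known, $K,T\ge2$, and $c,C$ denote positive universal constants. Division by $\alpha=0$ gives $+\infty$.

### 2.1 Leader–follower games

A linear LFG has horizon $H$, a countable state space, finite action sets, and known features $\phi_h(s,a,b)\in\mathbb R^d$ of norm at most one. The leader's reward, the follower's reward, and the transition kernel are

$$u_h=\langle\phi_h,\vartheta_h^*\rangle\in[0,1],\qquad r_h=\langle\phi_h,\theta_h^*\rangle,\qquad P_h(s'\mid\cdot)=\langle\phi_h,\mathbf m_h(s')\rangle,$$

where $\|\vartheta_h^*\|\le B_\vartheta$ and $\sum_{s'}\|\mathbf m_h(s')\|\le B_P$. The unknown $\theta_h^*$ lies in a known compact convex set $\Theta_h$ of *admissible* parameters. Each of them gives rewards in $[0,1]$, and $B_\Theta\ge1$ bounds the diameter of $\Theta_h$.

### 2.2 Quantal response and executed response

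A *context* consists of a step $h$, a state $s$, and a leader commitment $\pi$. At a context, put $x(b)=\eta\sum_a\pi_h(a\mid s)\phi_h(s,a,b)$. Let $\kappa=\eta\tau/(1+\eta\tau)$ and $\beta=1-\kappa$. The QR, and the ER to a full-support recommendation $y$, are

$$\mu_\theta(b)\propto e^{\langle x(b),\theta\rangle},\qquad \nu_\theta(b)\propto y(b)^\kappa\mu_\theta(b)^\beta. \tag{1}$$

We omit the subscript at the true parameter. If $y=\mu_{\hat\theta}$, then $\nu_\theta=\mu_{\kappa\hat\theta+\beta\theta}$.

**Definition 2.1 (Response range).** A game has response range at most $D$ if $\mu_\theta\le D\mu_{\theta'}$ at every context, for all admissible $\theta,\theta'$.

The range is known to the leader. With at most $K$ follower actions, it is always at most $e^\eta\min\{K,e^\eta\}$.

## 3 ONLINE LEARNING PROTOCOL AND OBJECTIVES

Before episode $t$, the leader announces a commitment $\pi^t$ and a recommendation policy $y^t$. She may randomize. She then observes the states, both players' actions, and her own rewards.

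**Definition 3.1 (Compliance).** A leader is *$\alpha$-compliant* if for all $t,h$ there is $\hat\theta_h^t\in\Theta_h$ such that, under $\pi^t$, $\mathrm{TV}(y_h^t,\mu_{\hat\theta_h^t})\le\alpha$ at every state.

These are constraints (12), for $\alpha=0$, and (70) of Anonymous (2026), with an arbitrary admissible estimate. That paper also asks the planner to use the same estimate. We do not impose this clause. It cannot affect our lower bounds, in which the leader has one action.

**Follower-side protection.** Let $\mu_h^t$ and $\nu_h^t$ be the true QR and ER at the visited context. The cumulative preservation violation and criterion gap satisfy

$$\mathbb E\,\mathrm{CPV}(T)=\mathbb E\sum_{t,h}\mathrm{TV}(\nu_h^t,\mu_h^t),\qquad \mathbb E\,\mathrm{CG}(T)=\frac1\eta\,\mathbb E\sum_{t,h}\mathrm{KL}(\nu_h^t\|\mu_h^t).$$

CG is the follower's loss in entropy-regularized reward. The reward gap $\mathrm{RG}(T)\le\mathrm{CPV}(T)$ sums the absolute differences between her expected rewards under the two responses.

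## 4 RECOMMENDATION RULES

The rules run separately at each step, so we drop $h$. A superscript $t$ refers to the context and recommendation of episode $t$, and $b_t$ is the follower's action.

### 4.1 Likelihood confidence sets

Let $\mathcal N\subset\Theta$ be a $1/(2\eta T)$-net for the supremum distance between reward functions. The volume bound allows $|\mathcal N|\le(1+4\eta T)^d$. Define

$$\ell_t(\theta)=-\sum_{i<t}\log\nu^i_\theta(b_i),\qquad \iota=2\log(T|\mathcal N|)+2,$$

$$\mathcal C_t=\{\theta\in\Theta:\ \ell_i(\theta)\le\min\nolimits_\Theta\ell_i+\iota\ \text{ for all } i\le t\}.$$

These sets are compact, convex, and nested. If $\mathcal C_t\cap\mathcal N$ is empty, both rules below fall back to the QR of a fixed admissible parameter.

### 4.2 The envelope rule

Let $\hat\theta_t$ be a measurable minimizer of $\ell_t$ over $\Theta$. At each context, the *envelope rule with weight $\alpha$* computes

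$$m(b)=\max_{\theta\in\mathcal C_t}\mu_\theta(b),\qquad S=\sum_bm(b),\qquad \bar m=m/S,$$

and recommends $y=(1-\alpha)\mu_{\hat\theta_t}+\alpha\bar m$. This rule is $\alpha$-compliant. Weight zero gives PROM's recommendation. Weight one gives the pure envelope, which equals the QR when $\mathcal C_t=\{\theta^*\}$.

### 4.3 The chord rule

The second rule is $0$-compliant. It favors parameters under which past recommendations would have been harmful. Given $\gamma\in(0,1/2]$, episode $t$ proceeds as follows.

1. Define a distribution on $\mathcal C_t\cap\mathcal N$ by $w_t(\theta)\propto\exp\{-\ell_t(\theta)/2+\gamma\sum_{i<t}\Gamma_i(\theta)\}$. Let $\bar\theta_t$ be its mean.
2. After the commitment is fixed, draw $\theta_t\sim w_t$ and $U_t\sim\mathrm{Unif}[0,1]$, independently of each other and across steps.
3. Recommend the QR of $\hat\theta_t=\bar\theta_t+U_t(\theta_t-\bar\theta_t)$. Let $\mathsf P_t$ be the law of this estimate.
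4. At the visited context, record $\Gamma_t(\theta)=\mathbb E_{\hat\theta\sim\mathsf P_t}\mathrm{Hel}^2(\mu^t_{\kappa\hat\theta+\beta\theta},\mu^t_\theta)$.

Here $\mathrm{Hel}^2(p,q)=\sum_b(\sqrt{p(b)}-\sqrt{q(b)})^2$.

## 5 THEORETICAL RESULTS

Write $\Lambda=1+\eta+\eta\tau$ and $L_T=\log(e\eta TB_\Theta)$. Define

$$\Psi=\min\Big\{T,\ \sqrt{KT},\ D^{\kappa},\ D^{\beta},\ (K/\alpha)^{\kappa},\ (D^{\beta}/\alpha)^{\kappa}\Big\}.$$

All proofs are in the appendices.

### 5.1 The minimax criterion gap

**Theorem 5.1 (Price of estimated preservation).** *Let $\alpha\in[0,1)$. Consider linear LFGs with horizon $H$, dimension $d$, at most $K$ follower actions, and response range at most $D$.*

*(a) There is an $\alpha$-compliant rule that, in every such game, satisfies*

$$\mathbb E\,\mathrm{CG}(T)\le C\Lambda^4d^2L_T^2\,H\Psi.$$

*The commitments may come from any planner that does not use the rule's draws for the current episode.*

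*(b) Suppose $D\le e^\eta$, $d\ge C\log^3D$, and $(1-\alpha)^3\Psi\ge C$. There is a finite family of such games with common features and parameter sets, one leader action, $u=r$, and $B_\Theta,B_\vartheta,B_P\le2$. On average over this family, every $\alpha$-compliant leader has*

$$\mathbb E\,\mathrm{CG}(T)\ge c(1-\alpha)^4\eta^{-1}H\Psi,\qquad \mathbb E\,\mathrm{CPV}(T)\ge c(1-\alpha)^3H\Psi.$$

In the construction, the leader sees only a default action until one of two events occurs. The follower may play her hidden preferred action, which a mistaken recommendation suppresses by about $D^{-\kappa}$. Or she may play an action that the leader has wrongly promoted, which her own preferences suppress by about $D^{-\beta}$. Spreading a tolerance $\alpha$ over $k$ candidates produces the rates $(\alpha/k)^\kappa$ and $\alpha^\kappa(k/D)^\beta$. These balance at $k=D^\beta$, which explains the last term of $\Psi$.

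For fixed $K$, every game has range $O(e^\eta)$. Take $\alpha=0$, $D=e^\eta$, $d=O(\eta^3)$, and $T=\lceil e^\eta\rceil$ in part (b). Together with part (a), this shows that the factor $e^{2\eta+2\beta\eta}$ can be replaced by $e^{\eta\min\{\kappa,\beta\}}$, and by no smaller exponential.

### 5.2 Long-term losses under preservation

The harm can also be a loss of raw reward.

**Theorem 5.2 (Linear losses for exponentially many episodes).** *Let $\alpha\in[0,1)$, $D=\lfloor e^\eta\rfloor$, and $\Xi=\min\{D^\kappa,D^\beta,(D^\beta/\alpha)^\kappa\}$. Suppose $2\le T\le c(1-\alpha)^3\Xi$. There is a finite family of one-state linear LFGs with one leader action, $u=r$, at most $2e^\eta$ follower actions, $d=O(\eta^3)$, and norm bounds at most two, such that:*

1. *the QR earns at least $(1-\alpha)/12$ per step in every member;*
2. *every $\alpha$-compliant leader, in some member, holds the follower's expected total reward over $T$ episodes to at most half of what the QR earns.*

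In that member, the expected CPV, RG, and leader regret against the QR benchmark are all at least $(1-\alpha)HT/24$. For $\kappa=1/2$, this lasts for order $e^{\eta/2}$ episodes at zero tolerance and order $e^{\eta/4}$ episodes at any fixed $\alpha\in(0,1)$.

In the family for $\alpha=1/2$, any two admissible QRs are within total variation $1/4$. The theorem therefore covers every mixture of admissible QRs, including the posterior mean of the QR.

### 5.3 Protection without exponential factors

**Theorem 5.3 (Envelope recommendations).** *In every linear LFG and for any adaptively chosen commitments, the envelope rule with weight one satisfies*

$$\mathbb E\,\mathrm{CG}(T)\le C\Lambda^2Hd^2L_T^2,\qquad \mathbb E\,\mathrm{RG}(T)\le\mathbb E\,\mathrm{CPV}(T)\le C\Lambda HdL_T\sqrt{\eta T}.$$

Neither $K$ nor $D$ appears. A regulator could mandate this rule, leave the commitment to the leader, and check compliance from the interaction record.

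Finally, we locate PROM relative to the optimum.

**Proposition 5.4 (The exponent of PROM).** *In every linear LFG of range at most $D$, PROM has $\mathbb E\,\mathrm{CG}(T)\le C\Lambda^2d^2L_T^2HD^\kappa$. If $\kappa\eta\ge1$, there is a game with $H=1$, $K=d=2$, and $D=e^\eta$ in which it has $\mathbb E\,\mathrm{CG}(T)\ge c\eta^{-1}\min\{T,D^\kappa\}$.*

For fixed $\tau$, we have $\kappa\eta\ge\eta-1/\tau$, while every game admits a range bound with $D^\beta\le e^{2/\tau}$. In this regime PROM's worst-case constant is exponential in $\eta$, and the chord rule's is polynomial.

## 6 CONCLUSION

Recommending the QR is harmless when the follower's reward is known. When it must be learned, requiring recommendations to resemble an admissible QR can harm her for exponentially many episodes. We determined this cost up to polynomial factors and gave a rule that avoids it.

Our guarantees are in expectation and concern the follower. We do not bound the leader's regret under the new rules or claim that they are computationally efficient. The lower bounds use the requirement that estimates lie in $\Theta_h$, and the bounds match for $D\le e^\eta$ and $\alpha$ bounded away from one.

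## A PROOFS OF THE LOWER BOUNDS

### A.1 The construction

Let $D\le e^\eta$, $\delta=(1-\alpha)/4$, and $G=\delta D$. Take positive integers $M,k,X$ with

$$M\le D,\qquad k\le G^\beta,\qquad 3\le X\le\min\{G^\kappa,\ G^\beta,\ 2(k/\alpha)^\kappa\}. \tag{2}$$

Put $n=\lceil X/k\rceil$ and $N=nk$. Then $X\le N\le2G^\beta$ and $k\le G/e$.

**Vectors.** There are $N$ nonnegative unit vectors $v_i$, in dimension $O(\log^3D)$, with $\langle v_i,v_{i'}\rangle\le1/\log G$ for $i\ne i'$. To construct them, let $q=\lceil2\log G\rceil$ and $l=\lceil6q\log N\rceil$, and draw $N$ uniform words from $[q]^l$. By the Chernoff bound, two words agree in at least $2l/q$ positions with probability at most $e^{-l/(3q)}\le N^{-2}$. So some choice has no such pair. Take its one-hot encodings divided by $\sqrt l$, and index them by $i=(s,j)\in[n]\times[k]$.

**Games.** There are $n$ states, drawn uniformly and independently at every step. The leader has one action, and $u=r$. The follower has $M$ *default* actions and $k$ *candidate* actions. For $z\in\mathrm{conv}\{0,v_1,\dots,v_N\}$, set

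$$\phi(s,j)=\frac{(v_{(s,j)},0,1)}{\sqrt2},\qquad \phi(s,\text{default})=\frac{(0,1,1)}{\sqrt2},\qquad \theta(z)=\frac{\sqrt2}{\eta}\big(z\log G,\ \log(D/M),\ 0\big).$$

Let $\Theta_h$ consist of all $\theta(z)$, and let $\mathbf m_h(s')=(0,0,\sqrt2/n)$. Rewards lie in $[0,1]$, and all norm bounds are at most two. Padding with zeros gives any larger dimension. The true parameter at each step is $\theta(v_{i^*})$, where $i^*=(s^*,j^*)$ is uniform and independent across steps.

**Responses.** Divide the QR weights $e^{\eta r}$ by $D$. Each default has weight $1/M$, and candidate $i$ has weight

$$f_z(i)=\delta G^{\langle v_i,z\rangle-1}\in[\delta/G,\delta].$$

The total candidate weight at a state is convex in $z$. At each vertex it is at most $\delta+k\delta e/G\le2\delta$. Hence the normalizer lies in $[1,1+2\delta]$, with three consequences:

- The response range is at most $G(1+2\delta)\le D$.
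- Every admissible QR gives each default probability between $(1-2\delta)/M$ and $1/M$. In particular, two admissible QRs are within total variation $2\delta$.
- The true QR satisfies $\mu(j^*\mid s^*)\ge2\delta/3$.

**Lemma A.1 (Slow discovery).** *Fix an $\alpha$-compliant leader, a step $h$, and an episode $t$. The probability that the first candidate action at step $h$ occurs in episode $t$ is at most $p:=28/(\delta nX)$.*

*Proof.* Fix a recommendation $y$ within $\alpha$ of $\hat\mu=\mu_{\theta(z)}$ at every state. Write $z=\sum_ia_iv_i$ with $a_i\ge0$ and $\sum_ia_i\le1$. Since $\langle v_i,z\rangle\le a_i+1/\log G$, convexity gives

$$f_z(i)^\kappa\le eG^{-\kappa(1-a_i)}\le e(G^{-\kappa}+a_i).$$

Compliance gives $y(j\mid s)\le f_z(s,j)+\xi_{s,j}$, where $\xi\ge0$ and $\sum_j\xi_{s,j}\le\alpha$. The map $u\mapsto u^\kappa$ is subadditive and concave, so (2) implies

$$\sum_{s,j}y(j\mid s)^\kappa\le e(NG^{-\kappa}+1)+N(\alpha/k)^\kappa\le\frac{8N}{X}. \tag{3}$$

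For each candidate $i$, averaging over the hidden index gives

$$\frac1N\sum_{i^*}f_{v_{i^*}}(i)^\beta\le\frac1N+eG^{-\beta}\le\frac7N. \tag{4}$$

At every state, the defaults contribute the following to the ER normalizer:

$$\sum_{b\text{ default}}y(b)^\kappa M^{-\beta}\ge\sum_{b\text{ default}}\min\{y(b),\hat\mu(b)\}\ge1-2\delta-\alpha=2\delta. \tag{5}$$

Let $\chi(i^*,y)$ be the probability that the ER plays a candidate at a uniform state. Equations (1) and (3)–(5) give

$$\frac1N\sum_{i^*}\chi(i^*,y)\le\frac1{2\delta n}\cdot\frac{8N}X\cdot\frac7N=p. \tag{6}$$

Now fix the hidden indices at the other steps. Define a reference process in which the follower at step $h$ always plays a default, with probabilities proportional to $y(b\mid s)^\kappa$. Its law $\mathbb Q$ does not depend on $i^*$, because default rewards and transitions do not.

Let $E_t$ be the event that no candidate is played at step $h$ before episode $t$. On $E_t$, the true law of the history and of $y_h^t$ has density at most one with respect to $\mathbb Q$. Indeed, the density is a product of probabilities of playing a default. The probability in the lemma is therefore at most $\mathbb E_{\mathbb Q}[N^{-1}\sum_{i^*}\chi(i^*,y_h^t)]$, which is at most $p$ by (6). □

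### A.2 Follower-side losses

*Proof of Theorem 5.1(b).* Choose $C$ so that the hypothesis gives $\delta^3\Psi\ge672$. Take

$$M=1,\qquad k=\min\{K-1,\lfloor G^\beta\rfloor\},\qquad X=\lfloor\delta\Psi\rfloor\ge\delta\Psi/2.$$

Since $\Psi\le\min\{D^\kappa,D^\beta\}$, we have $X\le\min\{G^\kappa,G^\beta\}$. Also $k\ge(\delta/2)\min\{K,D^\beta\}$, so $2(k/\alpha)^\kappa\ge\delta\Psi\ge X$. Thus (2) holds.

The inequalities $k\ge\min\{K,X\}/2$ and $\Psi\le\min\{T,\sqrt{KT}\}$ give

$$nX\le X+2\max\{X^2/K,X\}\le3\delta T\le T.$$

Hence $T_0=\lceil1/(2p)\rceil$ satisfies $T_0\le T$ and $T_0/n\ge\delta^2\Psi/112$.

Fix a step and an episode $t\le T_0$. Let $\sigma_t$ be the ER probability of the candidate actions at state $s^*$. Lemma A.1 gives $\mathbb P(E_t)\ge1/2$ and $\mathbb E[\mathbf 1_{E_t}\sigma_t]\le np\le\delta/12$. At state $s^*$, therefore,

$$\mathbb E\,\mathrm{TV}(\nu,\mu)\ge\mathbb E\big[\mathbf 1_{E_t}(2\delta/3-\sigma_t)\big]\ge\delta/4.$$

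Pinsker's and Jensen's inequalities then give $\mathbb E\,\mathrm{KL}(\nu\|\mu)\ge\delta^2/8$ at that state. It is visited with probability $1/n$, independently of the announced policies. Summing over $t\le T_0$ and all steps yields

$$\mathbb E\,\mathrm{CPV}(T)\ge\frac{\delta^3H\Psi}{448},\qquad \mathbb E\,\mathrm{CG}(T)\ge\frac{\delta^4H\Psi}{896\,\eta}.\qquad\square$$

*Proof of Theorem 5.2.* Choose $c$ so that the hypothesis reads $2\le T\le\delta^3\Xi/168$. Take $M=D$, $k=\lfloor G^\beta\rfloor$, and $X=\lfloor\delta\Xi\rfloor$. Condition (2) follows as above, and $n=1$ because $X\le k$.

Defaults now pay zero. The hidden action pays $\bar r=\eta^{-1}\log G$, and no action pays more. From $336\le\delta^3\Xi\le\delta^3\sqrt D$ we get $G\ge D^{5/6}$ and $\eta\ge11$, so $\bar r\ge1/2$. The QR earns at least $2\delta\bar r/3\ge(1-\alpha)/12$ per step.

By Lemma A.1, the probability that a given step sees any candidate during $T$ episodes is at most $Tp\le\delta/3$. On average over the family, the follower therefore earns at most $HT\delta\bar r/3$. Some member is at or below this average. □

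## B CONFIDENCE SETS AND THE ENVELOPE RULE

Fix a step. We may assume $D\le e^{2\eta}$.

### B.1 Elementary facts

Hölder's inequality bounds the ER normalizer by one, so

$$\nu_\theta\ge y^\kappa\mu_\theta^\beta. \tag{7}$$

If $q\le Aq'$ are distributions, then $\mathrm{Var}_q(g)\le A\,\mathrm{Var}_{q'}(g)$ for every $g$. For $p_s\propto p_0e^{sg}$, differentiating the log-normalizer twice gives

$$\mathrm{KL}(p_u\|p_0)=\int_0^us\,\mathrm{Var}_{p_s}(g)\,ds,\qquad \mathrm{KL}(p_0\|p_1)=\int_0^1(1-s)\,\mathrm{Var}_{p_s}(g)\,ds. \tag{8}$$

Both rules always satisfy $D^{-2}\le y/\mu\le D$. For the envelope, this follows from $\mu/D\le m\le D\mu$ and $1\le S\le D$. Hence $\nu/\mu\le D^3$, and

$$\mathrm{KL}(\nu\|\mu)\le6\eta. \tag{9}$$

### B.2 Likelihood concentration

Let $\theta^\circ$ be a net point nearest to $\theta^*$. For the analysis only, define

$$V_t=B_\Theta^{-2}I+\sum_{i<t}\mathrm{Cov}_{\nu^i}(x^i),\qquad R^2=17\Lambda^2\iota.$$

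Let $\mathcal E_t$ be the event that $\theta^*,\theta^\circ\in\mathcal C_t$ and that $\|\theta-\theta^*\|_{V_t}\le R$ whenever $\theta\in\Theta$ satisfies $\ell_t(\theta)\le\min_\Theta\ell_t+\iota$. The last condition covers both $\mathcal C_t$ and the maximum-likelihood estimate.

**Lemma B.1.** *With probability at least $1-1/T$, $\mathcal E_t$ holds for all $t\le T+1$.*

*Proof.* Write $\mathcal H_t(\theta)=\sum_{i<t}\mathrm{Hel}^2(\nu_\theta^i,\nu^i)$. Since $\mathbb E_\nu\sqrt{\nu_\theta/\nu}=1-\mathrm{Hel}^2(\nu_\theta,\nu)/2$, the process

$$\exp\big\{[\mathcal H_t(\theta)-\ell_t(\theta)+\ell_t(\theta^*)]/2\big\}$$

is a supermartingale. Ville's inequality and a union bound give, with probability at least $1-1/T$,

$$\mathcal H_t(\theta')\le\ell_t(\theta')-\ell_t(\theta^*)+\iota-2\qquad(\theta'\in\mathcal N,\ t\le T+1). \tag{10}$$

Moving to a nearest net point changes each QR or ER log-probability by at most $1/T$. It thus changes $\ell_t$ by at most one, and the two responses have squared Hellinger distance at most $1/T$.

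It follows from (10) that $\min_\Theta\ell_t\ge\ell_t(\theta^*)-\iota+1$ for every $t$. So $\theta^*,\theta^\circ\in\mathcal C_t$. If $\ell_t(\theta)\le\min_\Theta\ell_t+\iota$, its net point has $\mathcal H_t\le2\iota-1$, and hence $\mathcal H_t(\theta)\le4\iota$.

The function $g=\log(\nu_\theta/\nu)$ equals $\beta\langle x,\theta-\theta^*\rangle$ plus a constant, and $|g|\le2\beta\eta$. The scalar inequality $|g|\le(2+|g|)|e^{g/2}-1|$ gives

$$\mathrm{Var}_\nu\langle x,\theta-\theta^*\rangle\le\beta^{-2}(2+2\beta\eta)^2\,\mathrm{Hel}^2(\nu_\theta,\nu)=4\Lambda^2\,\mathrm{Hel}^2(\nu_\theta,\nu).$$

Therefore $\|\theta-\theta^*\|_{V_t}^2\le1+16\Lambda^2\iota\le R^2$. □

At the context of episode $t$, define a pseudometric on actions and a width on distributions:

$$W(b,b')=R\|x^t(b)-x^t(b')\|_{V_t^{-1}},\qquad \omega(q)^2=\mathbb E_{b,b'\sim q}W(b,b')^2=2R^2\,\mathrm{Tr}\big(V_t^{-1}\mathrm{Cov}_q(x^t)\big).$$

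A function that is $1$-Lipschitz for $W$ has variance at most $\omega(q)^2/2$ under $q$. Also, $q\le Aq'$ implies $\omega(q)^2\le A\,\omega(q')^2$.

Put $\rho_t=\min\{1,\omega(\nu^t)^2\}$. We have $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$, and $1+\mathrm{Tr}A\le\det(I+A)$ for $A\succeq0$. So on every sample path,

$$\sum_{t\le T}\rho_t\le4R^2\log\frac{\det V_{T+1}}{\det V_1}\le\mathfrak S:=4R^2d\log(1+T\eta^2B_\Theta^2)\le C\Lambda^2d^2L_T^2. \tag{11}$$

### B.3 Harm implies information

On $\mathcal E_t$, the function $\log(\mu_\theta/\mu)$ is $1$-Lipschitz for each $\theta\in\mathcal C_t$ and for the maximum-likelihood estimate. Positive functions with $1$-Lipschitz logarithms are closed under scaling, sums, and maxima. Thus $\log(m/\mu)$ and $\log(y/\mu)$ are $1$-Lipschitz too.

**Lemma B.2 (Envelope inequality).** *On $\mathcal E_t$, every distribution $q$ satisfies $\mathbb E_q\log(m/q)\le2\omega(q)$.*

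*Proof.* Choose $b_0$ with $\mathbb E_{b\sim q}W(b,b_0)\le\omega(q)$. Choose $\theta_0\in\mathcal C_t$ with $\mu_{\theta_0}(b_0)=m(b_0)$. The function $\log(m/\mu_{\theta_0})$ is $2$-Lipschitz and vanishes at $b_0$. Hence $\mathbb E_q\log(m/q)\le2\omega(q)-\mathrm{KL}(q\|\mu_{\theta_0})$. □

**Proposition B.3.** *Let $F_1=1$, and let $F_\alpha=\min\{D,K/\alpha,D^\beta/\alpha\}^\kappa$ for $\alpha<1$. On $\mathcal E_t$, the envelope rule with weight $\alpha$ satisfies $\mathrm{KL}(\nu^t\|\mu^t)\le6\eta F_\alpha\rho_t$.*

*Proof.* Write $\omega=\omega(\nu)$. By (9) and $F_\alpha\ge1$, we may assume $\omega<1$.

Suppose $y\propto\mu e^g$, where $g\ge0$ is $1$-Lipschitz, and let $Z=\mathbb E_\mu e^{\kappa g}$. For $0\le s\le\kappa$, the distribution $p_s\propto\mu e^{sg}$ satisfies $p_s\le\mu e^{\kappa g}=Z\nu$. By (8),

$$\mathrm{KL}(\nu\|\mu)\le Z\omega^2/4. \tag{12}$$

*Weight one.* Take $g=\log(m/\mu)$, which is nonnegative because $\theta^*\in\mathcal C_t$. Since $Z\nu=m^\kappa\mu^\beta$, Lemma B.2 gives

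$$\log Z=\kappa\,\mathbb E_\nu\log(m/\nu)-\beta\,\mathrm{KL}(\nu\|\mu)\le2\omega\le2.$$

Now (12) proves the claim.

*Weight below one.* Put $A=\min\{D,S/\alpha\}$. Since $\bar m\ge\mu/S\ge\mu/D$, we have $y\ge\mu/A$. Take $g=\log(Ay/\mu)$. Hölder's inequality gives $Z\le A^\kappa$. As $S\le K$, equation (12) yields the factors $D^\kappa$ and $(K/\alpha)^\kappa$. It also yields $(D^\beta/\alpha)^\kappa$ when $S\le e^2D^\beta$.

It remains to obtain the last factor when $S>e^2D^\beta$ and $\alpha>0$. Lemma B.2 with $q=\bar m$ gives $\omega(\bar m)\ge\frac12\log S\ge1$. Moreover, $\mu\ge m/D\ge D^{-\kappa}\bar m$. By (7),

$$\nu\ge(\alpha\bar m)^\kappa(D^{-\kappa}\bar m)^\beta=(\alpha/D^\beta)^\kappa\,\bar m.$$

Thus $(D^\beta/\alpha)^\kappa\omega^2\ge1$, and (9) completes the proof. □

Sum Proposition B.3 using (11), and apply (9) when Lemma B.1 fails. For arbitrary commitments, this gives

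$$\mathbb E\,\mathrm{CG}(T)\le6H(F_\alpha\mathfrak S+1). \tag{13}$$

*Proof of Theorem 5.3.* Take $\alpha=1$ in (13). Pinsker's inequality and Cauchy–Schwarz give $\mathbb E\,\mathrm{CPV}(T)\le\sqrt{\eta HT\,\mathbb E\,\mathrm{CG}(T)/2}$. □

*Proof of Proposition 5.4.* The upper bound is (13) with $\alpha=0$.

For the lower bound, take one state, one leader action, and two follower actions with standard basis features. Let $\Theta=\{(z,1-z):z\in[0,1]\}$ and $\theta^*=(1/2,1/2)$. As long as the follower has played only her first action, the unique maximum-likelihood estimate assigns that action reward one. She then switches with probability $p=1/(1+e^{\kappa\eta})$. Since $\kappa\eta\ge1$, Pinsker's inequality gives $\mathrm{KL}(\nu\|\mu)\ge1/10$ in each such episode. Hence

$$\mathbb E\,\mathrm{CG}(T)\ge\frac1{10\eta}\sum_{t=2}^T(1-p)^{t-2}\ge\frac c\eta\min\{T,e^{\kappa\eta}\}.\qquad\square$$

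## C ANALYSIS OF THE CHORD RULE

We use $\mathrm{Hel}^2\le\mathrm{KL}$ and the following converse (Foster et al., 2021): if $p\le Aq$, then $\mathrm{KL}(p\|q)\le(2+\log A)\,\mathrm{Hel}^2(p,q)$. Under the chord rule, every response is an admissible QR. The converse therefore holds with constant $c_\eta=2+2\eta$.

Fix a step $h$. Let $\mathcal G_t$ contain the earlier episodes, the commitment $\pi^t$, the draws for steps before $h$, and the trajectory up to $s_h^t$. The context, $w_t$, $\Gamma_t$, and $\mathcal E_t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the estimate $\hat\theta_t$ still has law $\mathsf P_t$, because the follower is myopic and the draws are independent across steps.

With $\theta\sim w_t$ independent of $\hat\theta_t\sim\mathsf P_t$, define

$$\Delta_t=\mathbb E_\theta\,\mathrm{KL}(\mu^t_{\bar\theta_t}\|\mu^t_\theta),\qquad I_t=\mathbb E_{\hat\theta_t,\theta}\,\mathrm{Hel}^2(\nu^t_\theta,\nu^t).$$

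In fallback episodes, set $\Delta_t=I_t=0$.

**Lemma C.1.** *Let $A_0=c_\eta^{5/2}\beta^{-1}\sqrt{K\log(1+T)}$. Outside fallback episodes:*

*(a) $\mathbb E_{\theta\sim w_t}\Gamma_t(\theta)\le4\Delta_t$.*

*(b) On $\mathcal E_t$, $\Delta_t\le2\eta^2D^\beta\,\mathbb E[\rho_t\mid\mathcal G_t]$.*

*(c) $\Delta_t\le A_0\sqrt{I_t+1/T}$.*

*Proof.* Condition on $\mathcal G_t$. Put $g=\langle x,\theta_t-\bar\theta_t\rangle$ and $p_s=\mu_{\bar\theta_t+s(\theta_t-\bar\theta_t)}$. Then $|g|\le\eta$, $y=p_{U_t}$, and $\nu_{\bar\theta_t}=p_{\kappa U_t}$.

(a) The Hellinger triangle inequality gives

$$\mathrm{Hel}^2(\nu_\theta,\mu_\theta)\le2\,\mathrm{KL}(p_0\|\nu_\theta)+2\,\mathrm{KL}(p_0\|\mu_\theta).$$

The map $\theta'\mapsto\mathrm{KL}(p_0\|\mu_{\theta'})$ is convex. The parameter $\kappa\hat\theta_t+\beta\theta$ is a convex combination of $\bar\theta_t$, $\theta_t$, and $\theta$. Both divergences therefore have mean at most $\Delta_t$.

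(b) By (8), $\Delta_t\le\mathbb E\,\mathrm{Var}_y(g)$. By (7), $y\le D^\beta\nu$. On $\mathcal E_t$, the function $g$ is $2$-Lipschitz, since $\theta_t,\bar\theta_t\in\mathcal C_t$. Thus

$$\mathrm{Var}_y(g)\le\min\{\eta^2,\,2D^\beta\omega(\nu)^2\}\le2\eta^2D^\beta\rho_t.$$

(c) We first bound $\Delta_t$ by a total-variation distance. Let $\psi(s)=\log\mathbb E_{p_0}e^{sg}$ and $j(s)=s\psi(1)-\psi(s)$. The function $j$ is concave and vanishes at $0$ and $1$. Hence

$$j(\kappa)\ge2\kappa\beta\,j(1/2)\ge\kappa\beta\,\mathrm{Hel}^2(p_0,p_1),$$

where we used $j(1/2)=-\log\sum_b\sqrt{p_0(b)p_1(b)}$. Since $\psi'(s)=\mathbb E_{p_s}g$,

$$\frac{j(\kappa)}\kappa=\int_0^1[\psi'(s)-\psi'(\kappa s)]\,ds\le2\eta\int_0^1\mathrm{TV}(p_s,p_{\kappa s})\,ds.$$

Averaging over $\theta_t$ gives

$$\Delta_t\le c_\eta^2\beta^{-1}\,\mathbb E\,\mathrm{TV}(y,\nu_{\bar\theta_t}). \tag{14}$$

Next we bound this distance in terms of $I_t$. Let $\hat\theta'$ be an independent copy of $\hat\theta_t$, and set

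$$e_b=[y(b)-\nu_{\bar\theta_t}(b)]_+,\qquad Q_b=\mathbb P\big(\mu_{\hat\theta'}(b)\ge y(b)\mid\hat\theta_t\big).$$

If $\mu_{\hat\theta'}(b)\ge y(b)$, then (7) gives $\nu_{\hat\theta'}(b)\ge y(b)$. With $\hat\theta_t$ fixed, it follows that

$$\begin{aligned}\sum_bQ_be_b^2&\le\mathbb E_{\hat\theta'}\mathrm{TV}(\nu_{\bar\theta_t},\nu_{\hat\theta'})^2\le\mathbb E_{\hat\theta'}\mathrm{KL}(\nu_{\bar\theta_t}\|\nu_{\hat\theta'})\\&\le\mathbb E_\theta\,\mathrm{KL}(\nu_{\bar\theta_t}\|\nu_\theta)\le\mathbb E_\theta\,\mathrm{KL}(\nu\|\nu_\theta).\end{aligned}$$

The third inequality is convexity. The fourth holds because $\mathbb E_\theta\mathrm{KL}(q\|\nu_\theta)-\mathrm{KL}(q\|\nu_{\bar\theta_t})$ does not depend on $q$. Consequently, $\mathbb E\sum_bQ_be_b^2\le c_\eta I_t$.

The variables $y(b)$ and $\mu_{\hat\theta'}(b)$ are independent and identically distributed, so $\mathbb P(Q_b\le u)\le u$. This gives $\mathbb E(Q_b+1/T)^{-1}\le\log(1+T)$. Since $\sum_be_b^2\le1$, Cauchy–Schwarz with weights $Q_b+1/T$ yields

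$$\big(\mathbb E\,\mathrm{TV}(y,\nu_{\bar\theta_t})\big)^2=\Big(\mathbb E\sum_be_b\Big)^2\le(c_\eta I_t+1/T)\,K\log(1+T).$$

Combining this with (14) proves (c). □

*Proof of Theorem 5.1(a).* For the chord rule, define

$$\Phi_t=\sum_{\theta\in\mathcal C_t\cap\mathcal N}\exp\Big\{\frac{\ell_t(\theta^*)-\ell_t(\theta)}2+\gamma\sum_{i<t}\Gamma_i(\theta)\Big\},\qquad Y_t=\mathbb E_{\theta\sim w_t}\Big[\sqrt{\frac{\nu^t_\theta(b_t)}{\nu^t(b_t)}}\;e^{\gamma\Gamma_t(\theta)}\Big],$$

with $Y_t=1$ in fallback episodes. The confidence sets are nested, so $\Phi_{t+1}\le\Phi_tY_t$. Since $0\le\gamma\Gamma_t\le1$, the inequality $e^u\le1+2u$ on $[0,1]$ and Lemma C.1(a) give

$$\mathbb E[Y_t\mid\mathcal G_t]\le\exp\{8\gamma\Delta_t-I_t/2\}.$$

Markov's inequality for the resulting supermartingale shows that, with probability at least $1-1/T$,

$$\sum_t\log Y_t\le\log T+\sum_t(8\gamma\Delta_t-I_t/2).$$

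Let $\mathcal E$ be the intersection of this event with that of Lemma B.1. On $\mathcal E$, no fallback occurs and $\log\Phi_{T+1}\ge\gamma\sum_t\Gamma_t(\theta^\circ)-1/2$. Since $\Phi_1=|\mathcal N|$, we obtain

$$\sum_t\Gamma_t(\theta^\circ)\le\frac\iota\gamma+\sum_t\Big(8\Delta_t-\frac{I_t}{2\gamma}\Big)\qquad\text{on }\mathcal E. \tag{15}$$

The net property gives $\Gamma_t(\theta^*)\le3\Gamma_t(\theta^\circ)+6/T$. The conditional mean of $\mathrm{KL}(\nu^t\|\mu^t)$ given $\mathcal G_t$ is always at most $c_\eta$. Outside fallback episodes, it is at most $c_\eta\Gamma_t(\theta^*)$. As $\mathbb P(\mathcal E^c)\le2/T$,

$$\mathbb E\sum_t\mathrm{KL}(\nu^t\|\mu^t)\le c_\eta\Big(8+3\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\Gamma_t(\theta^\circ)\Big]\Big). \tag{16}$$

We use two choices of $\gamma$.

- **$\gamma=1/2$.** By (15), Lemma C.1(b), and (11), the last expectation in (16) is at most $2\iota+16\eta^2D^\beta\mathfrak S$.
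- **$\gamma=1/(A_0\sqrt T)$.** Lemma C.1(c) gives $8\Delta_t\le32\gamma A_0^2+(I_t+1/T)/(2\gamma)$. By (15), the same expectation is at most $(\iota+33)A_0\sqrt T$.

Divide (16) by $\eta$ and sum over steps. We have $c_\eta\le4\eta$, $\beta^{-1}\le\Lambda$, and $\iota\le CdL_T$. The two choices thus bound $\mathbb E\,\mathrm{CG}(T)$ by $C\Lambda^4d^2L_T^2H$ times $D^\beta$ and $\sqrt{KT}$, respectively.

Equation (13) supplies the terms $D^\kappa$, $(K/\alpha)^\kappa$, and $(D^\beta/\alpha)^\kappa$ of $\Psi$, and (9) supplies the term $T$. All these rules are $\alpha$-compliant. The leader knows which term is smallest and runs the corresponding rule. □
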